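\documentclass{article}
\usepackage{fullpage,parskip,natbib,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{myth}{Theorem}
\newtheorem{myprop}[myth]{Proposition}
\newtheorem{mylem}[myth]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\amin}{\alpha_{\min}}

\title{Jointly Optimistic Strategies for Safe Multi-Armed Bandits\\ with Optimal Regret and Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the safe bandit problem of Chen, Gangrade and Saligrama, arms emit rewards and safety-risks, and the learner pays whenever it plays an arm that is inefficient or whose mean risk exceeds a threshold $\alpha$. Their logarithmic regret bound treats the two signals separately, and they leave open how to use the joint law.

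We give an anytime index strategy that attains the optimal coefficient of $\log T$, for both regret and unsafe play, under general bounded joint laws and any number of constraints. The gain can be an arbitrarily large factor, even for binary signals. The remainder is of order $\log\log T$, with an explicit coefficient that cannot be lowered in general. A variant for independent signals meets the lower bound of Chen et al.

We also show that with one constraint the minimax regret is $(1+o(1))\sqrt{\alpha(1-\alpha)(K-1)T\log(T/K)}$, and that uniform consistency raises it by a factor of exactly $\sqrt2$. Two tunings of the strategy attain these two values.
\end{abstract}

\section{Introduction}

A safe bandit has $K$ arms. A play of arm $k$ reveals a random \emph{reward} of mean $\mu^k$ and a random \emph{safety-risk} of mean $\nu^k$, and the arm is \emph{safe} if $\nu^k$ is at most a given level $\alpha$. Let $\mu^*$ be the best mean reward among safe arms, and $A_t$ the arm played in round $t$. \citet{chen} measure performance by the regret
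\[ \RR_T=\sum_{t\le T}\max(\mu^*-\mu^{A_t},\ \nu^{A_t}-\alpha). \]
Their main result (their Theorem 1) bounds the regret and the number of unsafe plays of a doubly optimistic strategy. It does so by bounding the mean number of plays of each suboptimal arm $k$, for every $\varepsilon>0$, by
\begin{equation}\label{eq:old}
\frac{(1+\varepsilon)\log T}{d_<(\mu^k\|\mu^*)\vee d_>(\nu^k\|\alpha)}+O(\log\log T+\varepsilon^{-2}),
\end{equation}
where $d_<,d_>$ are one-sided Bernoulli divergences. Their Theorem 2 gives a gap-independent bound with leading term $\sqrt{28KT\log T}$. This paper sharpens both results to their optimal constants.

\textbf{Clinical Trials.} Suppose that a drug cures too few patients and causes a side-effect too often, and that the patients it cures are exactly those who suffer the side-effect. Taken alone, either rate might be bad luck. But a higher cure rate would mean more side-effects, and fewer side-effects would mean fewer cures. The paired observations therefore rule the drug out long before either rate does. In the example of \S\ref{sec:example}, this cuts the leading term from $199\log T$ patients to $9.5\log T$.

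Our contributions are as follows.

\textbf{A Jointly Optimistic Strategy.} We score each arm by the largest mean reward that is plausible \emph{together with} the arm being safe. A suboptimal arm is then played at most
\[ \frac{\log T+(1+q^k/2)\log\log T+2\log\log\log T}{\KK^k}+O(1) \]
times on average (Theorem~\ref{thm:main}). Here $\KK^k$ is the divergence from the joint law of the arm to the nearest safe law with mean reward at least $\mu^*$, and $q^k$ is a small integer defined in \S\ref{sec:setup}. The constant $\KK^k$ is optimal, and is never smaller than the denominator in \eqref{eq:old}. When the signals are known to be independent, a variant attains the denominator $d_<+d_>$, which closes the factor-two gap noted by Chen et al.\ (Theorem~\ref{thm:indep}).

\textbf{A Second-Order Lower Bound.} In standard bandits the $\log\log T$ term can be made negative. Under a safety constraint, every anytime algorithm with logarithmic regret has a positive such term on some instances. Further, the coefficient $1+q^k/2$ cannot in general be reduced in a bound that holds on all instances (Theorem~\ref{thm:second}).

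\textbf{Exact Gap-Independent Regret.} We determine the minimax regret with its leading constant, both over all algorithms and over uniformly consistent ones (Theorems~\ref{thm:free} and~\ref{thm:minimax}). In particular, the $\sqrt{KT}$ rate of standard bandits is unattainable.

\subsection{Related Work}

\textbf{Per-round Constraints} Besides \eqref{eq:old}, \citet{chen} prove the lower bound $\log T/(d_<+d_>)$ for independent Bernoulli signals. They name the use of dependence, particularly with several constraints, as a direction for further work. \citet{kagrecha} study a closely related model with general attributes. They give a KL lower bound for general classes of laws, and an algorithm that is optimal up to constant factors on Gaussian instances. Later work treats linear bandits \citep{gangrade} and Markov decision processes \citep{zuo}. We know of no earlier strategy that attains the exact instance-dependent constant or the minimax rate for the present problem.

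\textbf{Optimal Unconstrained Bandits} The first-order lower bound is due to \citet{lai} and \citet{burnetas}. For bounded rewards it was attained by \citet{honda10}, whose dual formula is the scalar case of our Lemma~\ref{lem:dual}. Our joint index is modelled on empirical KL-UCB \citep{cappe}. Pairing such an index with MOSS \citep{audibert,degenne} to control the worst case is an idea of \citet{switch}. That paper and \citet{honda15} obtain negative $\log\log T$ terms. \citet{ramdas} characterises the classes of scalar reward laws in which the first-order bound is attainable. All of these works rank arms by a mean, so confusing two nearby laws is cheap. Under a safety constraint, an arbitrarily small change in risk can disqualify an arm that is far better than all the others. This discontinuity drives both of our new lower bounds.

\textbf{Methodological Approaches} We calibrate the index with the universal portfolio bound of \citet{cover}. Controlling empirical divergences by such mixtures follows \citet{agrawal} and \citet{orabona}. Our permissible set is a retuning of that of \citet{chen}, analysed by the peeling argument of \citet{klucb}. The $\frac12\log\log$ price of an unknown alternative in sequential testing goes back to \citet{pollak}, and our second-order lower bound uses the volume argument of \citet{rissanen}.

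\textbf{Pure Exploration with Safety} \citet{lardy} find the optimal sample complexity of identifying the best safe arm when reward and cost are dependent, including for nonparametric laws on a rectangle. Theirs is the closest earlier use of the joint law. It concerns identification at fixed confidence rather than regret.

\section{Definitions and Setup}\label{sec:setup}

We allow $m\ge1$ constraints, with levels $\alpha\in(0,1)^m$. The case $m=1$ is the problem above, without the degenerate levels $0$ and $1$. An instance consists of $K\ge2$ laws $P^k$ of a vector $(R,S)\in[0,1]\times[0,1]^m$, with means $(\mu^k,\nu^k)$. Arm $k$ is safe if $\nu^k\le\alpha$ coordinatewise, and we assume that some arm is safe. Fix a safe arm $k^*$ of largest mean reward, and mark its quantities with a star. The gaps are
\[ \Delta^k:=(\mu^*-\mu^k)_+,\qquad \Gamma^k:=\max_j(\nu^k_j-\alpha_j)_+, \]
and $k$ is \emph{suboptimal} if $\Delta^k\vee\Gamma^k>0$.

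In round $t$ the learner picks $A_t$ using its past observations, and sees a fresh draw from $P^{A_t}$. Algorithms do not know the horizon unless stated otherwise. Let $N_T^k$ count the plays of $k$ in rounds $1,\dots,T$. The regret and the number of unsafe plays are
\[ \RR_T:=\sum_k(\Delta^k\vee\Gamma^k)N_T^k,\qquad \mathcal U_T:=\sum_{k:\Gamma^k>0}N_T^k. \]
The means of the first $n$ draws of arm $k$ are $\hat\mu_n^k$ and $\hat\nu^k_{j,n}$. We write $D$ for the KL divergence and $d$ for its Bernoulli version, and set $d_<(a\|b):=d(a\|b)\mathbf 1\{a<b\}$ and $d_>(a\|b):=d(a\|b)\mathbf 1\{a>b\}$. Also let $\sigma^2:=\max_j\alpha_j(1-\alpha_j)$ and $\amin:=\min_j\alpha_j$.

The \emph{joint divergence} of a suboptimal arm is
\[ \KK^k:=\inf\{D(P^k\|Q):\ \E_Q[R]\ge\mu^*,\ \E_Q[S]\le\alpha\}, \]
where $Q$ ranges over laws on $[0,1]^{1+m}$. Data processing, applied to a coin of bias $R$ or $S_j$, gives
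\begin{equation}\label{eq:compare}
\KK^k\ \ge\ d_<(\mu^k\|\mu^*)\vee\max_j d_>(\nu_j^k\|\alpha_j)\ >\ 0.
\end{equation}
If $\mu^k<\mu^*=1$ then $\KK^k=\infty$, and we read $1/\infty$ as $0$.

This divergence is the growth rate of a portfolio. For $x<1$ define the vector of \emph{returns}
\[ Z(x):=\Big(1,\ \frac{1-R}{1-x},\ \frac{S_1}{\alpha_1},\dots,\frac{S_m}{\alpha_m}\Big). \]
If $R=1$ almost surely, then $Z(x)$ does not depend on $x$, and we give $Z(1)$ the same value. A law is safe with mean reward at least $x$ exactly when every return has mean at most one. Let $\mathcal W$ be the probability simplex in $\mathbb R^{m+2}$, and $|w|$ the number of nonzero entries of $w\in\mathcal W$.

\begin{mylem}\label{lem:dual}
Unless $\mu^k<\mu^*=1$,
\[ \KK^k=\max_{w\in\mathcal W}\E_{P^k}[\log\langle w,Z(\mu^*)\rangle]<\infty. \]
The infimum defining $\KK^k$ is attained, and every maximiser $w$ satisfies $\E_{P^k}[1/\langle w,Z(\mu^*)\rangle]\le1$.
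\end{mylem}

The proof is in \S\ref{app:lemmas}. We let $q^k\in\{0,\dots,m+1\}$ be the least value of $|w|-1$ over maximisers, with $q^k:=0$ if $\KK^k=\infty$.

\section{Jointly Optimistic Confidence Bounds}\label{sec:alg}

The strategy computes three quantities for each arm. Below, $n=N^k_{t-1}$ and $\tau_t:=16+t/K$.

The first is the \emph{joint index}. Let $Z_s^k(x)$ be the returns from the $s$th draw of arm $k$. The evidence against the claim that $k$ is safe and has mean reward at least $x$ is measured by
\[ \ell_n^k(x):=\max_{w\in\mathcal W}\Big\{\sum_{s\le n}\log\langle w,Z^k_s(x)\rangle-\frac{|w|-1}2\log(n+1)\Big\}, \]
which is nondecreasing in $x$. With $\sup\varnothing=-\infty$, set
\[ J_t^k:=\sup\{x<1:\ell_n^k(x)\le\gamma_t\},\qquad \gamma_t:=\log\tau_t+\log\log\tau_t+2\log\log\log\tau_t. \]
Evaluating $\ell_n^k(x)$ takes one concave maximisation per face of $\mathcal W$, so seven when $m=1$.

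The other two quantities serve to control the worst case. One is the MOSS-type cap
\[ B_t^k:=\hat\mu_n^k+b(\tau_t,n),\qquad b(\tau,n):=\sqrt{2\log_+(\tau/n)/n}. \]
The other is a marginal safety test, with a parameter $\beta\in\{\frac12,1\}$. Write $\lambda_t(v):=v\log\tau_t+4\log\log\tau_t$. Arm $k$ belongs to the \emph{permissible set} $\Pi_t$ if
\begin{equation}\label{eq:filter}
(n\wedge\tau_t^2)\,\max_j d_>(\hat\nu^k_{j,n}\|\alpha_j)\ \le\ \begin{cases}\lambda_t(1)&\text{if } n<\sqrt{\tau_t},\\ \lambda_t(\beta)&\text{otherwise.}\end{cases}
\end{equation}

\begin{algorithm}[H]
\caption{Jointly Optimistic Confidence Bounds}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $K,\alpha,\beta$.
\STATE Play each arm once.
\FOR{$t=K+1,K+2,\dots$}
\STATE Form $\Pi_t$ by \eqref{eq:filter}, and compute $J_t^k,B_t^k$ for $k\in\Pi_t$.
\STATE Play an arm maximising $J_t^k\wedge B_t^k$ over $\Pi_t$. If $\Pi_t$ is empty, play a least played arm.
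\ENDFOR
\end{algorithmic}
\end{algorithm}

Since $k^*$ usually has an index of about $\mu^*$ or more, a suboptimal arm is played only until $\ell^k_n(\mu^*)$ reaches roughly $\gamma_t$. By Lemma~\ref{lem:dual}, this evidence grows by $\KK^k$ per play. This leads to our main result, proved in \S\ref{app:main}.

\begin{myth}\label{thm:main}
Run Algorithm~\ref{alg} with $\beta=1$. On every instance, for every suboptimal arm $k$ and all $T\ge16$,
\[ \E[N_T^k]\le\frac{\log T+(1+q^k/2)\log\log T+2\log\log\log T}{\KK^k}+O(1), \]
where the $O(1)$ term depends on the instance but not on $T$. Hence
\[ \E[\RR_T]\le\sum_{k\ \mathrm{suboptimal}}\frac{\Delta^k\vee\Gamma^k}{\KK^k}\log T+O(\log\log T),\qquad
\E[\mathcal U_T]\le\sum_{k:\Gamma^k>0}\frac{\log T}{\KK^k}+O(\log\log T). \]
With $\beta=\frac12$, the same bounds hold on every instance with $\nu_j^*<\alpha_j$ for all $j$.
\end{myth}

By \eqref{eq:compare}, the leading term is never worse than that of \eqref{eq:old}. The remainder also improves, since the best choice of $\varepsilon$ in \eqref{eq:old} leaves $O((\log T)^{2/3})$. The following gap-independent bound is proved in \S\ref{app:free}.

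\begin{myth}\label{thm:free}
There is a constant $C=C(m,\alpha)$ such that for $\beta\in\{\frac12,1\}$, every instance and all $T\ge K$, Algorithm~\ref{alg} satisfies
\[ \E[\RR_T]\le\sigma\sqrt{2\beta(K-1)T\log(T/K)}+C\sqrt{KT}. \]
If $\beta=1$, then also $\E[N_T^k]\le C(g^{-2}\log T+Kg^{-4})$ whenever $\Delta^k\vee\Gamma^k\ge g>0$.
\end{myth}

As $\sigma^2\le\frac14$, the constant $28$ of Chen et al.\ becomes at most $\frac12$ for $\beta=1$, and at most $\frac14$ for $\beta=\frac12$.

\section{Independent Signals}\label{sec:indep}

If the coordinates of $(R,S)$ are known to be independent under every arm, then the evidence they supply can be added. Let $Z^{k,0}_s(x),\dots,Z^{k,m}_s(x)$ be the entries of $Z_s^k(x)$ after the first, and set
\[ \tilde\ell_n^k(x):=\sum_{i=0}^m\ \max_{v\in[0,1]}\sum_{s\le n}\log\big(1-v+vZ_s^{k,i}(x)\big)\ -\ \frac{m+1}2\log(n+1). \]

\begin{myth}\label{thm:indep}
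Run Algorithm~\ref{alg} with $\beta=1$ and with $\tilde\ell$ in place of $\ell$. On every instance with independent coordinates, every suboptimal arm satisfies
\[ \E[N_T^k]\le\frac{\log T}{d_<(\mu^k\|\mu^*)+\sum_jd_>(\nu_j^k\|\alpha_j)}+O(\log\log T). \]
\end{myth}

For $m=1$ and Bernoulli signals, this matches Proposition 6 of \citet{chen}. Knowledge of independence is needed for this. For independent Bernoulli signals with $0<\mu^k<\mu^*<1$ and $\alpha<\nu^k<1$, we have
\begin{equation}\label{eq:strict}
\KK^k<d_<(\mu^k\|\mu^*)+d_>(\nu^k\|\alpha).
\end{equation}
So, by Proposition~\ref{prop:first} below, no algorithm that is consistent under all joint laws can attain their lower bound on such an arm. Theorem~\ref{thm:indep} and \eqref{eq:strict} are proved in \S\ref{app:indep}.

\section{Lower Bounds}\label{sec:lower}

An algorithm is \emph{consistent} if $\E[N_T^k]=O(T^x)$ for every instance, every suboptimal arm and every $x>0$. It is \emph{uniformly consistent} if, for fixed $K$ and $\alpha$, the hidden constant depends only on $x$ and on a lower bound for $\Delta^k\vee\Gamma^k$. The doubly optimistic KL-UCB strategy is uniformly consistent \citep[\S B.2]{chen}, and by Theorem~\ref{thm:free} so is Algorithm~\ref{alg} with $\beta=1$. The proofs for this section are in \S\ref{app:lower}.

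\textbf{The Leading Term} The next statement is the classical bound of \citet{burnetas} in the present model (see also \citealp{kagrecha}). We include it for completeness.

\begin{myprop}\label{prop:first}
If $\mu^*<1$, then every consistent algorithm has $\liminf_T\E[N_T^k]/\log T\ge1/\KK^k$ for every suboptimal $k$.
\end{myprop}

If $\mu^k<\mu^*=1$, then Theorem~\ref{thm:main} gives $O(1)$ plays. So its leading term is optimal for every arm, except possibly when $\mu^k=\mu^*=1$, where we claim only the upper bound.

\textbf{The Second Term} Fix $q\in\{1,\dots,m\}$ and $r\in(0,1]$. Let $Q$ be the law under which $R=r$, the risks $S_1,\dots,S_q$ are independent $\mathrm{Bern}(\alpha_j)$ variables, and the other risks are zero. Let $\Theta:=\{\theta\in(0,1)^q:\sum_j\theta_j<1\}$. For $\theta\in\Theta\cup\{0\}$, let $P_\theta$ have density
\[ f_\theta:=1+\sum_{j\le q}\theta_j(S_j/\alpha_j-1) \]
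with respect to $Q$. In the two-armed instance $I_\theta$, arm 1 has law $P_\theta$, and arm 2 is a \emph{placebo} with zero reward and risk. Arm 1 is optimal in $I_0$. For $\theta\in\Theta$ it is unsafe and has $q^1=q$, and we write $\KK_\theta$ for its joint divergence.

\begin{myth}\label{thm:second}
Suppose that an algorithm has $\E[\RR_T]=O((\log T)^p)$ on $I_0$ for some $p>0$. Then on $I_\theta$, for Lebesgue-almost every $\theta\in\Theta$,
\[ \limsup_{T\to\infty}\frac{\KK_\theta\,\E[N_T^1]-\log T}{\log\log T}\ \ge\ 1+\frac q2-p. \]
\end{myth}

Taking $p=1$ shows that logarithmic regret alone forces a positive $\log\log T$ term. For $r=1$, the placebo has infinite joint divergence in $I_0$. So any algorithm with $\E[N_T^k]\le\log T/\KK^k+O(\log\log T)$ on all instances meets the hypothesis for every $p>0$. Its second coefficient on this family is then at least $1+q/2$, which Theorem~\ref{thm:main} attains. We do not claim that the second coefficient is optimal on every individual instance.

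\textbf{The Worst Case} Both versions of Theorem~\ref{thm:free} are sharp.

\begin{myth}\label{thm:minimax}
Fix $m$ and $\alpha$. The suprema below are over $K$-armed instances.
\begin{enumerate}
\item[(i)] As $T/K\to\infty$, every algorithm, even one that knows $T$, has
\[ \sup\E[\RR_T]\ge(1-o(1))\,\sigma\sqrt{(K-1)T\log(T/K)}. \]
\item[(ii)] For fixed $K$ and $T\to\infty$, every uniformly consistent algorithm has
\[ \sup\E[\RR_T]\ge(1-o(1))\,\sigma\sqrt{2(K-1)T\log T}. \]
\end{enumerate}
\end{myth}

The logarithm appears because discarding a barely safe arm can cost a constant per round, while keeping a barely unsafe one costs little. A minimax algorithm can afford the first error with probability about $\sqrt{K/T}$, and a uniformly consistent one only with probability about $1/T$. These two levels correspond to $\beta=\frac12$ and $\beta=1$.

\section{A Worked Example}\label{sec:example}

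Let $m=1$, $\mu^*=\frac12+g$ and $\alpha=\frac12-g$, where $0<g<\frac12$. Consider an arm $k$ whose reward and risk are both fair coins. However they are coupled, the denominator in \eqref{eq:old} is $d_g:=-\frac12\log(1-4g^2)$.

If $S=1-R$, then $\KK^k=d_g$. Indeed, raising the bias of $R$ to $\mu^*$ also makes the arm safe, so \eqref{eq:compare} is an equality.

If $S=R$, then the portfolio $(0,\frac12,\frac12)$ returns $1/(1-2g)$ on every draw, so $\KK^k\ge-\log(1-2g)$. The law $(1-2g)P^k+2g\delta_{(1,0)}$ shows that this is an equality. Thus $\KK^k/d_g\sim1/g$ as $g\to0$, and the improvement over \eqref{eq:old} is unbounded. At $g=0.05$, the coefficient of $\log T$ falls from about $199$ to about $9.5$.

\appendix

\section{Notation and Broad Proof Strategy}\label{app:strategy}

We view each arm as an i.i.d.\ sequence of draws that are revealed in order. Let $n_t:=N_{t-1}^{A_t}$. Each pair $(k,n)$ equals $(A_t,n_t)$ in at most one round, which lets us turn sums over rounds into sums over sample sizes. For $t>K$, define the good event
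\[ \GG_t:=\{k^*\in\Pi_t,\ J_t^*\ge\mu^*\}. \]
On $\GG_t$ the algorithm plays an arm of $\Pi_t$, and
\begin{equation}\label{eq:choice}
J_t^{A_t}\wedge B_t^{A_t}\ \ge\ \mu^*\wedge B_t^*.
\end{equation}

\textbf{Proof strategy} We first show that $\GG_t$ rarely fails, and that $B_t^*$ is rarely much below $\mu^*$. In the remaining rounds, a play of arm $k$ forces a random walk with positive drift to lie below a threshold, and we count the sample sizes at which this can happen. For Theorem~\ref{thm:main}, the walk is the log-wealth of the optimal portfolio. For Theorem~\ref{thm:free}, it is a log-likelihood ratio for the most violated constraint.

\textbf{Standard tools} Besides the inequalities of Hoeffding (also in maximal form), Kolmogorov, Pinsker and Ville, we use three facts.

\emph{Universal portfolios} \citep[Theorem 2]{cover}. Let $\pi$ be the $\mathrm{Dirichlet}(\frac12,\dots,\frac12)$ law on the probability simplex in $\mathbb R^p$. For all $z_1,\dots,z_n\in[0,\infty)^p$, with the maximum taken over that simplex,
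\begin{equation}\label{eq:cover}
\max_w\prod_{s\le n}\langle w,z_s\rangle\le2(n+1)^{(p-1)/2}\int\prod_{s\le n}\langle w,z_s\rangle\,\pi(\mathrm dw).
\end{equation}

\emph{Maximal Chernoff bound.} Let $\bar X_n$ be the running mean of i.i.d.\ variables in $[0,1]$ whose mean is at most $a\in(0,1)$. For all $n_0,z>0$,
\begin{equation}\label{eq:chernoff}
\bbP\big(\exists n\ge n_0:\ d_>(\bar X_n\|a)\ge z\big)\le e^{-n_0z}.
\end{equation}
Indeed, the event is empty unless $z=d(y\|a)$ for some $y\in(a,1]$. In that case $\prod_{s\le n}(y/a)^{X_s}(\frac{1-y}{1-a})^{1-X_s}$ is a supermartingale by the AM--GM inequality, and is at least $e^{nz}$ when $\bar X_n\ge y$. Ville's inequality gives the claim.

\emph{Change of measure} \citep{gms}. For any laws $\bbP,\widetilde\bbP$ and any event $F$,
\begin{equation}\label{eq:dpi}
D(\bbP\|\widetilde\bbP)\ge\bbP(F)\log\frac1{\widetilde\bbP(F)}-\log2.
\end{equation}
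If these are the laws of the first $T$ rounds under instances $(P^k)$ and $(\widetilde P^k)$, then the left side equals $\sum_k\E[N_T^k]D(P^k\|\widetilde P^k)$.

\section{Proofs for Jointly Optimistic Confidence Bounds}

The analysis rests on two lemmas. The first protects the optimal arm.

\begin{mylem}\label{lem:opt}
For $t>K$ the following hold.
\begin{enumerate}
\item[(a)] $\bbP(J_t^*<\mu^*)\le2^{m+3}e^{-\gamma_t}$.
\item[(b)] $\bbP(k^*\notin\Pi_t)\le30m\,\tau_t^{-\beta}(\log\tau_t)^{-2}$. If $\nu_j^*\le\alpha_j-\eta$ for all $j$, where $0<\eta<\amin$, then this probability is also at most $30m\,\tau_t^{-1}(\log\tau_t)^{-2}+me^{-2\eta^2\sqrt{\tau_t}}$.
\item[(c)] $\bbP(B_t^*\le\mu^*-u)\le16/(\tau_t^2u^4)$ for every $u>0$.
\end{enumerate}
\end{mylem}

The second is a renewal-type estimate. It is what removes the factor $1+\varepsilon$ from \eqref{eq:old}.

\begin{mylem}\label{lem:walk}
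Let $Y_n$ be the partial sums of i.i.d.\ copies of a variable $\xi$ with $\xi\le c$, $\E[\xi]=\kappa>0$ and $\E[e^{-\xi}]\le1$. Then for every $h\ge0$,
\[ \sum_{n\ge0}\bbP(Y_n\le h)\le\frac{h+c+1}\kappa. \]
Moreover, $\sum_n\bbP(Y_n\le n\kappa/2)<\infty$.
\end{mylem}

We derive the two theorems first, and prove the lemmas in \S\ref{app:lemmas}.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Constants in this proof may depend on the instance. Let $\epsilon_t:=\tau_t^{-1/8}$ and $\GG_t':=\GG_t\cap\{B_t^*>\mu^*-\epsilon_t\}$. The sequences $e^{-\gamma_t}$, $\tau_t^{-1}(\log\tau_t)^{-2}$, $e^{-2\eta^2\sqrt{\tau_t}}$ and $\tau_t^{-3/2}$ are all summable. So, under either hypothesis of the theorem, Lemma~\ref{lem:opt} shows that $\GG_t'$ fails in $O(1)$ rounds on average.

Suppose that $\GG_t'$ holds and $A_t=k$, and write $n=n_t$. By \eqref{eq:choice}, $J_t^k>\mu^*-\epsilon_t$. Since $\ell_n^k$ is nondecreasing,
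\begin{equation}\label{eq:played}
\ell_n^k(\mu^*-\epsilon_t)\le\gamma_t.
\end{equation}

\emph{Finite divergence.} Let $\kappa=\KK^k<\infty$ and $q=q^k$. Take a maximiser $w$ in Lemma~\ref{lem:dual} with $|w|=q+1$. By that lemma, $Y_n:=\sum_{s\le n}\log\langle w,Z_s^k(\mu^*)\rangle$ satisfies the hypotheses of Lemma~\ref{lem:walk} for some finite $c$.

Put $a=1/(1-\mu^*)$ if $\mu^*<1$, and $a=0$ otherwise. Then $Z^k_s(\mu^*-\epsilon)\ge e^{-a\epsilon}Z^k_s(\mu^*)$ coordinatewise, so \eqref{eq:played} gives
\begin{equation}\label{eq:walk}
Y_n\le\gamma_t+\frac q2\log(n+1)+an\epsilon_t.
\end{equation}
Choose $t_0>K$ with $a\epsilon_t\le\kappa/8$ for $t\ge t_0$, and $C_1$ with $\frac q2\log(n+1)\le n\kappa/8+C_1$ for all $n$. If $t_0\le t\le T$ and $Y_n>n\kappa/2$, then \eqref{eq:walk} forces $n\le4(\gamma_t+C_1)/\kappa$. Substitute this back into \eqref{eq:walk}. Since $\gamma_t\epsilon_t$ is bounded and $\gamma_t$ increases, we get
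\[ Y_n\le h_T:=\gamma_T+\frac q2\log\gamma_T+C_2 \]
for a constant $C_2$. Summing over sample sizes and applying Lemma~\ref{lem:walk},
\[ \E[N_T^k]\le t_0+O(1)+\sum_n\bbP(Y_n\le n\kappa/2)+\sum_n\bbP(Y_n\le h_T)\le\frac{h_T}\kappa+O(1). \]
Finally, $h_T=\log T+(1+q/2)\log\log T+2\log\log\log T+O(1)$.

\emph{Infinite divergence.} Here $\mu^*=1$ and $\Delta:=1-\mu^k>0$. For $w=(\frac12,\frac12,0,\dots,0)$, concavity of the logarithm gives
\[ \log\langle w,Z(1-\epsilon)\rangle=\log\Big(1+\frac{1-R}\epsilon\Big)-\log2\ge(1-R)\log\frac1\epsilon-\log2. \]
Therefore $\ell_n^k(1-\epsilon_t)\ge n\big(\frac18(1-\hat\mu_n^k)\log\tau_t-2\big)$. For all but finitely many $t$ we have $\Delta\log\tau_t\ge64$. If also $1-\hat\mu_n^k\ge\Delta/2$, then this lower bound is at least $n\Delta\log(\tau_t)/32$. As $\gamma_t\le4\log\tau_t$, \eqref{eq:played} then forces $n\le128/\Delta$. By Hoeffding's inequality $\sum_n\bbP(1-\hat\mu_n^k<\Delta/2)<\infty$, and so $\E[N_T^k]=O(1)$.

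The bounds on $\RR_T$ and $\mathcal U_T$ follow by summing over arms.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:free}}\label{app:free}

\begin{proof}
Here $C$ depends only on $m$ and $\alpha$, and may change from line to line. Sums over $t$ run over $K<t\le T$. Note that $\tau_T\le17T/K$ and $\sum_t\tau_t^{-1/2}\le2\sqrt{KT}$. Since $\beta\ge\frac12$, Lemma~\ref{lem:opt} gives $\bbP(\GG_t^c)\le C\tau_t^{-1/2}$. So the first $K$ rounds and the rounds in which $\GG_t$ fails cost at most $C\sqrt{KT}$ in total.

We also need a bound on the cumulative estimation error. With $u_0=\sqrt{K/T}$, Hoeffding's inequality gives
\begin{equation}\label{eq:error}
\E\sum_t|\hat\mu^{A_t}_{n_t}-\mu^{A_t}|\le Tu_0+K\sum_{n\ge1}\int_{u_0}^\infty2e^{-2nu^2}\mathrm du\le Tu_0+\frac K{u_0}=2\sqrt{KT}.
\end{equation}
The same holds for each risk coordinate. On good rounds we now bound the sums of $\Delta^{A_t}$ and of $\Gamma^{A_t}$ separately.

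\emph{Inefficiency.} On $\GG_t$, \eqref{eq:choice} gives
\begin{equation}\label{eq:three}
\Delta^{A_t}\le(\mu^*-B_t^*)_++|\hat\mu_{n_t}^{A_t}-\mu^{A_t}|+b(\tau_T,n_t).
\end{equation}
Integrating Lemma~\ref{lem:opt}(c) shows that the first term has mean at most $3\tau_t^{-1/2}$. The second is handled by \eqref{eq:error}. The third sums to at most $K\int_0^{\tau_T}b(\tau_T,v)\,\mathrm dv=2K\sqrt{\pi\tau_T}$. The total is at most $C\sqrt{KT}$.

\emph{Violations at small and large sample sizes.} At most $K\sqrt{\tau_T}$ rounds have $n_t<\sqrt{\tau_t}$. If $\GG_t$ holds and $n_t>\tau_t^2$, then \eqref{eq:filter}, Pinsker's inequality and $\lambda_t(\beta)\le2\tau_t$ give
\begin{equation}\label{eq:large}
\hat\nu^{A_t}_{j,n_t}\le\alpha_j+\tau_t^{-1/2}\quad\text{for all }j.
\end{equation}
Hence $\Gamma^{A_t}\le\tau_t^{-1/2}+\sum_j|\hat\nu^{A_t}_{j,n_t}-\nu_j^{A_t}|$ in such rounds. By \eqref{eq:error}, the two kinds of round together contribute at most $C\sqrt{KT}$.

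\emph{Violations at intermediate sample sizes.} Fix an unsafe arm $k$. Let $M^k$ be the mean number of good rounds with $A_t=k$ and $\sqrt{\tau_t}\le n_t\le\tau_t^2$. Choose $j$ attaining $\Gamma^k$, and abbreviate $a=\alpha_j$, $\nu=\nu_j^k$ and $\hat\nu_n=\hat\nu^k_{j,n}$. With the convention $0\log0=0$, set
\[ \xi:=S_j\log\frac\nu a+(1-S_j)\log\frac{1-\nu}{1-a}. \]
Under $P^k$ we have $\xi\le\log(1/\amin)$ and $\E[\xi]=d(\nu\|a)$, and AM--GM gives $\E[e^{-\xi}]\le1$. The partial sums satisfy
\[ Y_n=n\big(d(\hat\nu_n\|a)-d(\hat\nu_n\|\nu)\big)\le n\,d_>(\hat\nu_n\|a). \]
So, by \eqref{eq:filter}, each round counted in $M^k$ has $Y_{n_t}\le\lambda_T(\beta)$. Lemma~\ref{lem:walk} yields
\begin{equation}\label{eq:M}
M^k\le\frac L{d(\nu\|a)},\qquad L:=\lambda_T(\beta)+1+\log(1/\amin).
\end{equation}
Since $u(1-u)\le\sigma^2+\Gamma^k$ for $u\in[a,\nu]$,
\[ d(\nu\|a)=\int_a^\nu\frac{\nu-u}{u(1-u)}\,\mathrm du\ge\frac{(\Gamma^k)^2}{2(\sigma^2+\Gamma^k)}. \]
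Thus $(\Gamma^kM^k)^2\le2L\sigma^2M^k+2L\,\Gamma^kM^k$, which implies $\Gamma^kM^k\le\sigma\sqrt{2LM^k}+2L$. There are at most $K-1$ unsafe arms, and $\sum_kM^k\le T$. By Cauchy--Schwarz,
\[ \sum_k\Gamma^kM^k\le\sigma\sqrt{2L(K-1)T}+2KL. \]
Now $L\le\beta\log(T/K)+4\log\log(17T/K)+C$. Hence $\sqrt L\le\sqrt{\beta\log(T/K)}+C$ and $KL\le C\sqrt{KT}$, which proves the regret bound.

\emph{Uniform consistency.} Let $\beta=1$, so that $K+\sum_t\bbP(\GG_t^c)\le CK$ by Lemma~\ref{lem:opt}.

If $\Delta^k\ge g$, then in a good round with $A_t=k$ one of the three terms in \eqref{eq:three} is at least $g/3$. On average this happens in at most $CK/g^4$ rounds for the first term, by Lemma~\ref{lem:opt}(c). It happens in at most $C/g^2$ rounds for the second, by Hoeffding's inequality, and in at most $18\log(\tau_T)/g^2$ rounds for the third.

If $\Gamma^k\ge g$, then the two thresholds in \eqref{eq:filter} coincide, so the argument for \eqref{eq:M} covers all good plays of $k$ with $n_t\le\tau_t^2$. It bounds their mean number by $L/(2g^2)$. By \eqref{eq:large}, any other good play of $k$ has $\tau_t\le4/g^2$ or $\hat\nu_{n_t}\le\nu-g/2$. These cases account for at most $4K/g^2$ and $2/g^2$ rounds on average.
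\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:dual}, \ref{lem:opt} and \ref{lem:walk}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Write $P=P^k$ and $Z=Z(\mu^*)$. Since $Z$ is bounded, the objective is bounded above, and is upper semicontinuous in $w$ by Fatou's lemma. It equals $0$ at $w=(1,0,\dots,0)$. So a maximiser exists, and for any maximiser $w$ the return $f:=\langle w,Z\rangle$ is positive $P$-almost surely.

Let $V$ be any coordinate of $Z$. Optimality of $w$ gives $\E_P[s^{-1}\log(1-s+sV/f)]\le0$ for $s\in(0,\frac12]$. The integrand is at least $-2$, so Fatou's lemma as $s\to0$ gives
\[ \E_P[V/f]\le1. \]
In particular $\E_P[1/f]\le1$, and
\[ Q:=f^{-1}P+(1-\E_P[1/f])\,\delta_{(1,0,\dots,0)} \]
is a probability law. All returns except the first vanish at the added atom, so each has $Q$-mean at most one. Thus $Q$ is feasible in the definition of $\KK^k$. (When $\mu^*=1$, note that $R=1$ under $Q$.) Since $\mathrm dP/\mathrm dQ\le f$, we have $D(P\|Q)\le\E_P[\log f]$.

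Conversely, any feasible $Q'$ has $\E_{Q'}[f]\le1$. The Donsker--Varadhan inequality then gives $\E_P[\log f]\le D(P\|Q')+\log\E_{Q'}[f]\le D(P\|Q')$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
Write $\tau=\tau_t$. In each part we bound the probability that the event occurs at some sample size $n\ge1$.

(a) For each of the $2^{m+2}-1$ faces $F$ of $\mathcal W$, let $W_n^F$ be the average of $\prod_{s\le n}\langle w,Z_s^*(\mu^*)\rangle$ under the $\mathrm{Dirichlet}(\frac12,\dots,\frac12)$ law on $F$. Every entry of $Z_s^*(\mu^*)$ has mean at most one, so $W^F$ is a nonnegative supermartingale started at one. By \eqref{eq:cover},
\[ \exp\ell_n^*(\mu^*)\le2\sum_FW_n^F. \]
By Ville's inequality, outside an event of probability $2^{m+3}e^{-\gamma_t}$ we have $\ell_n^*(\mu^*)\le\gamma_t$ for all $n$. This implies $J_t^*\ge\mu^*$. The implication also holds for $\mu^*=1$, because $\ell_n^*(x)$ is then constant in $x$.

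(b) Fix $j$ and $v\in\{\frac12,1\}$. Let $\lambda=\lambda_t(v)\in(1,5\log\tau]$ and $\rho=\lambda/(\lambda-1)$. Suppose that $(n\wedge\tau^2)d_>(\hat\nu^*_{j,n}\|\alpha_j)>\lambda$, and take $i\ge0$ with $\rho^i\le n\wedge\tau^2<\rho^{i+1}$. Then $n\ge\rho^i$ and $d_>(\hat\nu^*_{j,n}\|\alpha_j)\ge\lambda\rho^{-i-1}$. For each $i$, \eqref{eq:chernoff} bounds the probability of this by $e^{1-\lambda}$. As $\log\rho\ge1/\lambda$, there are at most $1+2\lambda\log\tau$ possible values of $i$. So the total probability is at most
\[ e(1+2\lambda\log\tau)e^{-\lambda}\le30\,\tau^{-v}(\log\tau)^{-2}. \]
Both thresholds in \eqref{eq:filter} are at least $\lambda_t(\beta)$, so the first claim follows by taking $v=\beta$ and summing over $j$.

For the second claim, use $v=1$ for $n<\sqrt\tau$. Exclusion at some $n\ge\sqrt\tau$ requires $\hat\nu_{j,n}^*>\alpha_j$ for some $j$. For each $j$ this has probability at most $e^{-2\eta^2\sqrt\tau}$, by Pinsker's inequality and \eqref{eq:chernoff} with $a=\alpha_j-\eta$.

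(c) If $2^i\le n<2^{i+1}$ and $\hat\mu_n^*+b(\tau,n)\le\mu^*-u$, then
\[ n(\mu^*-\hat\mu_n^*)\ge2^iu+\sqrt{2^{i+1}\log_+(\tau/2^{i+1})}. \]
Put $y_i=2^iu^2$. By Hoeffding's maximal inequality, this occurs for some $n<2^{i+1}$ with probability at most
\[ e^{-y_i}\Big(\frac{2^{i+1}}\tau\Big)^2=\frac{4y_i^2e^{-y_i}}{\tau^2u^4}. \]
Since $y_i^2e^{-y_i}\le\frac83\int_{y_i/2}^{y_i}ye^{-y}\,\mathrm dy$, we have $\sum_iy_i^2e^{-y_i}\le\frac83$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:walk}]
Let $\psi(y):=1\wedge e^{h+c-y}$ and $\phi(y):=\int_y^\infty\psi(z)\,\mathrm dz$. Then $\phi\ge0$ and $\phi(0)=h+c+1$. Since $e^y\psi(y)$ is nondecreasing, for all real $y$ and $z$ we have
\[ \phi(y+z)-\phi(y)=-\int_0^z\psi(y+v)\,\mathrm dv\le\psi(y)(e^{-z}-1). \]
Hence $\E[\phi(y+\xi)]\le\phi(y)$ for every $y$. If $y\le h$, then both $y$ and $y+\xi$ are at most $h+c$, so $\phi(y+\xi)=\phi(y)-\xi$. Together these give
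\[ \E[\phi(Y_{n+1})]\le\E[\phi(Y_n)]-\kappa\,\bbP(Y_n\le h). \]
Summing over $n$ proves the first claim.

For the second, the function $G(s):=\E[e^{-s(\xi-\kappa/2)}]$ is finite for $|s|\le1$, with $G(0)=1$ and $G'(0)=-\kappa/2$. So $G(s)<1$ for some $s>0$, and Markov's inequality gives $\bbP(Y_n\le n\kappa/2)\le G(s)^n$.
\end{proof}

\section{Proofs for Independent Signals}\label{app:indep}

\begin{proof}[Proof of Theorem~\ref{thm:indep}]
The statistic $\ell$ enters \S\ref{app:main} only through its monotonicity, Lemma~\ref{lem:opt}(a), and the lower bounds inserted into \eqref{eq:played}. The statistic $\tilde\ell$ is also nondecreasing, so we check the other two points.

For $i=0,\dots,m$, let $W^i_n$ be the average of $\prod_{s\le n}(1-v+vZ_s^{*,i}(\mu^*))$ over $v\sim\mathrm{Beta}(\frac12,\frac12)$. These are independent nonnegative supermartingales started at one, so their product is also one. By \eqref{eq:cover}, $\exp\tilde\ell_n^*(\mu^*)\le2^{m+1}\prod_iW_n^i$. Thus Lemma~\ref{lem:opt}(a) still holds.

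Suppose that $\KK^k<\infty$. Apply the proof of Lemma~\ref{lem:dual} with only the constant return and the $i$th other return. This gives $f_i=1-v_i+v_iZ^{k,i}(\mu^*)$ such that $\E[1/f_i]\le1$, and such that $\E[\log f_i]$ is the least divergence from $P^k$ to a law meeting the $i$th requirement alone. By data processing, this is at least $d_<(\mu^k\|\mu^*)$ for $i=0$, and at least $d_>(\nu_i^k\|\alpha_i)$ for $i\ge1$.

By independence, $\xi:=\sum_i\log f_i$ satisfies $\E[e^{-\xi}]\le1$. It is bounded above, and its mean $\kappa$ is at least the denominator in the theorem. Its partial sums obey \eqref{eq:walk} with $q=m+1$, and the rest of the argument is unchanged.

If $\KK^k=\infty$, take $v_0=\frac12$ and $v_i=0$ for $i\ge1$. The earlier argument applies with $m+2$ in place of the constant $2$, for all $t$ with $\Delta\log\tau_t\ge32(m+2)$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:strict}]
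Let $Q=\mathrm{Bern}(\mu^*)\otimes\mathrm{Bern}(\alpha)$, so that the right side of \eqref{eq:strict} is $D(P^k\|Q)$. Let $f$ be the optimal return in Lemma~\ref{lem:dual}. Then $fQ$ is a probability law, and $D(P^k\|Q)-\KK^k=D(P^k\|fQ)$. This vanishes only if $f=\mathrm dP^k/\mathrm dQ$ on $\{0,1\}^2$. But $f$ is affine in $(R,S)$, whereas the density is the product of a nonconstant affine function of $R$ and one of $S$, and so has a nonzero $RS$ term.
\end{proof}

\section{Lower Bounds}\label{app:lower}

\subsection{Proof of Proposition~\ref{prop:first}}

\begin{proof}
Let $Q$ attain $\KK^k$. For $s\in(0,1)$, replace $P^k$ by $Q_s:=(1-s)Q+s\delta_{(1,0,\dots,0)}$. This law is safe and has mean reward above $\mu^*$, so all other arms become suboptimal. Also $D(P^k\|Q_s)\le\KK^k-\log(1-s)$.

By consistency and Markov's inequality, the event $F=\{N_T^k\le T/2\}$ has probability $1-o(1)$ in the original instance. In the new instance its probability is $O(T^{x-1})$ for every $x>0$. So \eqref{eq:dpi} gives
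\[ \E[N_T^k]\,(\KK^k-\log(1-s))\ge(1-x-o(1))\log T. \]
Let $T\to\infty$, and then $x,s\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:second}}

\begin{proof}
Write $\bbP_\theta,\E_\theta$ for probabilities and means in $I_\theta$, and $N_T=N_T^1$.

\emph{The instances.} Under $P_\theta$, the $j$th risk has mean $\nu_j(\theta)=\alpha_j+\theta_j(1-\alpha_j)$ for $j\le q$. So for $\theta\in\Theta$, arm 1 is unsafe and $\mu^*=0$. The law $Q$ is feasible in the definition of $\KK_\theta$, and $f_\theta$ is the return of a portfolio. By Lemma~\ref{lem:dual},
\[ \KK_\theta\le D(P_\theta\|Q)=\E_{P_\theta}[\log f_\theta]\le\KK_\theta. \]
So $\KK_\theta=D(P_\theta\|Q)$, which is positive and continuous on $\Theta$. By strict concavity of the logarithm, every optimal portfolio has return $f_\theta$ almost surely. It must therefore use $S_1,\dots,S_q$ and a constant return, which shows that $q^1=q$.

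\emph{Choice of horizons.} Let $\delta_T:=\bbP_0(N_T\le T/4)$. If $T$ is even and $N_T\le T/4$, then the placebo is played at least $T/4$ times during the rounds in $(T/2,T]$, and each such play costs $r$ in $I_0$. These intervals are disjoint for distinct powers of two, so
\[ \sum_{i=l+1}^{2l}2^i\delta_{2^i}\le\frac4r\,\E_0[\RR_{2^{2l}}]=O(l^p). \]
The smallest of these $l$ terms is $O(l^{p-1})$. Hence there is an unbounded sequence of horizons along which
\begin{equation}\label{eq:delta}
\delta_T=O\big((\log T)^{p-1}/T\big).
\end{equation}
From now on $T$ tends to infinity along this sequence.

\emph{A set of exceptions.} Suppose that the conclusion fails on a set of positive measure. By countable additivity and inner regularity, there are $c<1+q/2-p$, a horizon $T_0$, and a compact set $\Theta'\subset\Theta$ of positive volume such that
\begin{equation}\label{eq:contra}
\KK_\theta\,\E_\theta[N_T]\le\log T+c\log\log T\qquad\text{for all }\theta\in\Theta',\ T\ge T_0.
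\end{equation}
Draw $\theta$ uniformly from $\Theta'$. Let $\mathbb M_1$ be the joint law of $\theta$ and the first $T$ rounds when the instance is $I_\theta$. Let $\mathbb M_0$ be their joint law when the instance is $I_0$, whatever the value of $\theta$. Then $D(\mathbb M_1\|\mathbb M_0)$ is the average over $\Theta'$ of the left side of \eqref{eq:contra}.

\emph{A separating event.} Let $n:=\lfloor\log T/(2\log(1/\amin))\rfloor$ and
\[ F:=\Big\{n\le N_T\le T/4,\quad\max_{j\le q}|\hat\nu^1_{j,n}-\nu_j(\theta)|\le\sqrt{\log(n)/n}\Big\}. \]
This event is determined by $\theta$ and the first $T$ rounds. Uniformly over $\theta\in\Theta'$, it can fail under $\bbP_\theta$ in three ways.
\begin{itemize}
\item Since $f_\theta\le1/\amin$, a change of measure gives $\bbP_\theta(N_T<n)\le\amin^{-n}\,\bbP_0(N_T<n)\le\sqrt T\,\delta_T$ for large $T$.
\item Since $\KK_\theta$ is bounded below on $\Theta'$, \eqref{eq:contra} and Markov's inequality give $\bbP_\theta(N_T>T/4)=O(\log(T)/T)$.
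\item By Hoeffding's inequality, the condition on the empirical means fails with probability at most $2q/n^2$.
\end{itemize}
Thus $\mathbb M_1(F)=1-O((\log T)^{-2})$.

Under $\mathbb M_0$, the parameter $\theta$ is independent of the history. For a fixed history, the values of $\theta$ for which $F$ holds have volume $O((\log(n)/n)^{q/2})$, and there are none unless $N_T\le T/4$. So $\mathbb M_0(F)=O(\delta_T(\log(n)/n)^{q/2})$. Now \eqref{eq:dpi} and \eqref{eq:delta} give
\[ D(\mathbb M_1\|\mathbb M_0)\ge\log T+(1+q/2-p)\log\log T-O(\log\log\log T), \]
which contradicts \eqref{eq:contra}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}

Both parts follow from one trade-off.

\begin{mylem}\label{lem:trade}
For each $\eta\in(0,\frac14)$ there is $\Lambda_0=\Lambda_0(\eta,\alpha)$ with the following property. Let $\Lambda\ge\Lambda_0$ and $T/(K-1)\ge\Lambda_0\Lambda$. Suppose that an algorithm, which may know $T$, has $\E[N_T^k]\le Te^{-\Lambda}$ for every instance and every arm with $\Delta^k=1$. Then on some instance,
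\[ \E[\RR_T]\ge(1-2\eta)\,\sigma\sqrt{2(1-3\eta)(K-1)T\Lambda}. \]
\end{mylem}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
For (i), let $V=\sigma\sqrt{(K-1)T\log(T/K)}$. We may assume that the worst-case regret is at most $V$. For large $T/K$, Lemma~\ref{lem:trade} then applies with $\Lambda=\log(T/V)=(\frac12+o(1))\log(T/K)$. Let $\eta\to0$.

For (ii), fix $x\in(0,1)$. By uniform consistency, the lemma applies with $\Lambda=(1-x)\log T$ for all large $T$. Let $x,\eta\to0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trade}]
Choose $j$ such that $a=\alpha_j$ has $a(1-a)=\sigma^2$. Set
\[ n:=T/(K-1),\qquad\epsilon:=\sigma\sqrt{2(1-3\eta)\Lambda/n}\le\Lambda_0^{-1/2}. \]
In the base instance $\bbP$, arm $K$ is a placebo. Every other arm has reward $1$, risk $S_j\sim\mathrm{Bern}(a+\epsilon)$, and no other risk. Only the placebo is safe, and each other play costs $\epsilon$.

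For $k<K$, let $\bbP^{(k)}$ be the instance in which the risk of arm $k$ is lowered to $\mathrm{Bern}(a)$. There $\Delta^K=1$. So the event $F:=\{N_T^K\ge\eta T\}$ has $\bbP^{(k)}(F)\le e^{-\Lambda}/\eta$.

Let $Y_s$ be the log-likelihood ratio of $\mathrm{Bern}(a+\epsilon)$ to $\mathrm{Bern}(a)$ for the first $s$ draws of arm $k$. Under $\bbP$, its increments have mean $d(a+\epsilon\|a)=(1+O(\epsilon))\epsilon^2/(2\sigma^2)$ and variance $O(\epsilon^2)$. If $\Lambda_0$ is large, then for $s\le n$ the mean of $Y_s$ is at most $(1-2\eta)\Lambda$, and its variance is at most $C\Lambda$ with $C=C(\alpha)$. By Kolmogorov's inequality,
\[ \bbP\Big(\max_{s\le n}Y_s>(1-\eta)\Lambda\Big)\le\frac C{\eta^2\Lambda}. \]
The likelihood ratio of $\bbP$ to $\bbP^{(k)}$ on the first $T$ rounds is $\exp(Y_{N_T^k})$. Therefore, for $\Lambda_0$ large enough,
\[ \bbP(F,\ N_T^k\le n)\le e^{(1-\eta)\Lambda}\,\bbP^{(k)}(F)+\frac C{\eta^2\Lambda}\le\frac{e^{-\eta\Lambda}}\eta+\frac C{\eta^2\Lambda}\le\eta^2. \]
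On $F$, the first $K-1$ arms share at most $(1-\eta)T$ plays, so at least $\eta(K-1)$ of them have $N_T^k\le n$. Summing the last display over $k<K$ thus gives $\eta(K-1)\bbP(F)\le\eta^2(K-1)$, that is, $\bbP(F)\le\eta$. The mean regret in the base instance is then at least $(1-\eta)^2\epsilon T\ge(1-2\eta)\epsilon T$, which is the claimed bound.
\end{proof}

\end{document}
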